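# Convergence of Fuzzy Policy Iteration for Undiscounted Optimal Control via Absorption of Randomly Rounded Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study policy iteration with a triangular fuzzy approximator, that is, multilinear interpolation on a uniform grid, for undiscounted regulation to an equilibrium. The relative error of this approximator on quadratic functions is unbounded at every resolution, so convergence theorems based on small relative errors do not apply. We show that the relevant property is arithmetic: the linearized closed loop, randomly rounded to the grid, should reach the origin exactly. We prove this property for every Schur-stable matrix on grids of almost every aspect ratio, and for every Schur-stable companion matrix on the cubic grid. We then consider continuous nonlinear systems with compact state and action sets and a cost bounded below by a positive definite quadratic. The initial policy must have a continuous Lyapunov function, a Schur-stable closed-loop Jacobian at the origin, and a quadratically bounded stage cost. For almost every aspect ratio and all sufficiently fine grids, both loops of the algorithm converge at geometric rates independent of the resolution. The final error is within a logarithmic factor of the interpolation error of the optimal value function plus the squared mesh size. Examples show that exceptional grids exist, that the logarithm is needed, and that simplicial interpolation diverges on an open set of stable systems.

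**Keywords** Approximate policy iteration · Undiscounted optimal control · Fuzzy approximator · Stochastic rounding · Limit cycles

## Introduction

Regulation problems are usually posed without a discount, because a finite undiscounted cost forces the state to the equilibrium. Policy iteration (PI) is a basic method for such problems, and its exact form is well understood [1, 8, 16]. On a continuous state space, however, the value function has to be approximated. One of the most common choices is to store it on a grid and interpolate multilinearly. This is the triangular fuzzy approximator.

Several works have studied the effect of approximation. With a discount, interpolation preserves the contraction property, and convergence follows [3, 7]. Without one, the equilibrium is usually treated separately, by replacing it with a target region [10] or by regularizing the equation near it [5]. Lock and McKelvey [18] generate undiscounted policies with interpolated dynamic programming, and the recent preprint [22] reports that interpolation can destabilize an equilibrium. Another line of work assumes that the approximation error is a small fraction of the value function or of the stage cost [11, 15, 20].

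Our starting point is the paper of Zhu, Zhao, He and Ji [20]. They proved convergence of approximate PI for finite action sets under a small relative error and a uniform action gap. They proposed a fine triangular fuzzy partition as a way to meet the error condition, and left continuous actions open.

However, refinement does not make the relative error small. The interpolant of $x^2$ on $[0,\delta]$ is $\delta x$, and the ratio of the two is unbounded for every $\delta$. The difficulty is real. Example 1 below is a linear system that reaches the origin in two steps, yet its fuzzy policy evaluation diverges on all fine square grids. To our knowledge, no general theorem has said when the unmodified fuzzy algorithm converges for regulation to a point.

Here we give such a theorem. Interpolation amounts to rounding the state at random [7]. Near the origin, the question becomes whether the recursion "multiply by a Schur-stable matrix $A$, then round each coordinate up or down" can reach zero from every integer vector. A contraction estimate cannot decide this, since at that scale the rounding error may far exceed the contraction. We prove that the answer is yes:

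- for almost every Schur-stable $A$, with an explicit rate (Theorem 1);
- for **every** Schur-stable $A$, after any positive diagonal scaling outside a locally finite union of hyperplanes (Theorem 2);
- for **every** Schur-stable companion matrix, with no scaling (Theorem 3).

Under Assumptions 1 and 2 below, which concern only the system and the initial policy, fuzzy PI then converges on all fine grids of almost every shape (Corollary 1). The action set may be finite or continuous. No relative error bound or action gap is assumed.

The rounding question also has a history in signal processing. Random quantization was proposed in the 1970s to remove limit cycles from digital filters [4, 12], and Liu [17] studied their suppression by dither in second-order direct-form sections. The preprint [21] treats stochastic rounding for gradient descent on quadratics. Theorem 3 shows that one stochastic rounding per step removes all zero-input limit cycles from every stable direct-form recursion of any order, in the absence of overflow. The closest result we know is the tiling theorem of Steiner and Thuswaldner [19, Theorem 5]. From it one can deduce the case of rational coefficients with an irreducible characteristic polynomial, by subtracting two coalescing orbits. We borrow the idea of studying the extremal set of a harmonic trigonometric polynomial from wavelet and tiling theory [6, 9].

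The paper is organized as follows. Sects. "Policy Iteration" and "Fuzzy Policy Iteration" describe the problem and the algorithm. Sect. "Absorption of Rounded Linear Systems" proves Theorems 1–3, and Sect. "Convergence of Fuzzy Policy Iteration" applies them. Examples and a discussion follow.

## Policy Iteration

Consider the system $x_{k+1}=f(x_k,u_k)$ with $x_k\in\Omega\subset\mathbb R^n$ and $u_k\in U$. A policy $h:\Omega\to U$ has the value function

$$V^h(x_0)=\sum_{k=0}^{\infty}r(x_k,h(x_k)).$$

The optimal value $V^*$ is the infimum of the cost over all action sequences. A policy is *admissible* if it makes the origin asymptotically stable on $\Omega$ and $V^h$ is finite. PI alternates between computing $V^h$ and replacing $h$ by a minimizer of $r(x,u)+V^h(f(x,u))$.

A matrix is called *stable* if its spectral radius is less than one.

**Assumption 1** The set $\Omega$ is compact with $0$ in its interior, and $U$ is a compact metric space. The maps $f:\Omega\times U\to\operatorname{int}\Omega$ and $r$ are continuous, and $r(x,u)\ge\alpha|x|^2$ for some $\alpha>0$.

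**Assumption 2** The initial policy $h^{(0)}$ and its closed loop $g(x)=f(x,h^{(0)}(x))$ satisfy the following.

1. $g(0)=0$ and $g(x)=Ax+o(|x|)$ with $A$ stable. Moreover, $r(x,h^{(0)}(x))\le\beta|x|^2$ on $\Omega$ for some $\beta$.
2. There is a continuous $Y:\Omega\to[0,\infty)$ with $\inf_{|x|\ge s}[Y(x)-Y(g(x))]>0$ for every $s>0$.

The policy may be discontinuous. If $g$ is continuous and $h^{(0)}$ is admissible, the second condition follows from the first, since $Y(x)=\sum_k|g^k(x)|^2$ then converges uniformly.

## Fuzzy Policy Iteration

A grid is given by a *resolution* $\delta>0$ and a *shape* $d\in(0,\infty)^n$. With $D=\operatorname{diag}(d)$, its *cores* are the points of $\Omega\cap\delta D\mathbb Z^n$. The triangular membership function and the approximator are

$$\Lambda(z)=\prod_{i=1}^n\max\{1-|z_i|,0\},\qquad PV(x)=\sum_{c}\Lambda\big((\delta D)^{-1}(x-c)\big)V(c),$$

where the sum is over the cores. We evaluate $PV$ only on the compact set $\Omega'=f(\Omega\times U)$. For small $\delta$, the weights sum to one there.

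**Algorithm 1** (Fuzzy PI [20], with each evaluation carried to its limit) For $i=0,1,\dots$:

1. Put $h=h^{(i)}$ and $\hat V^h_0=0$. At every core $c$, iterate
$$\hat V^h_{j+1}(c)=r(c,h(c))+P\hat V^h_j(f(c,h(c))),$$
and let $\hat V^h=\lim_j\hat V^h_j$.
2. Choose $h^{(i+1)}(x)\in\arg\min_{u\in U}\big[r(x,u)+P\hat V^h(f(x,u))\big]$.

The operator $Q_hV(c)=PV(f(c,h(c)))$ is a stochastic matrix on the cores. Hence $\hat V^h$ is the expected total cost of a Markov chain. It can be finite only if the chain reaches the origin, because every other core has a positive cost. Stochastic shortest path theory [2] assumes that some policy has this property. We have to prove it.

In grid coordinates, the Jacobian of $g$ at the origin is

$$A_d=D^{-1}AD,$$

which does not depend on $\delta$. This leads to the following definition.

**Definition 1** (*Absorbing*) The *rounded system* of a matrix $A$ is the Markov chain on $\mathbb Z^n$ with

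$$\Pr(X_{t+1}=y\mid X_t=x)=\Lambda(Ax-y).$$

Thus a step $x\to y$ is possible exactly when $\|Ax-y\|_\infty<1$. A stable matrix is *absorbing* if every $x\in\mathbb Z^n$ is joined to $0$ by a finite path of such steps.

## Absorption of Rounded Linear Systems

A subset of $\mathbb Z^n$ is *invariant* if no step leaves it. The set $\{0\}$ is always invariant.

**Lemma 1** Let $A$ be stable. Every lattice point lies in a finite invariant set. If $A$ is absorbing, then almost surely $X_t=0$ for all large $t$. Otherwise there is a finite nonempty invariant set $S$ with $0\notin S$.

*Proof* Choose a norm with $\|Ax\|\le\rho\|x\|$ and $\rho<1$. Every step satisfies $\|y\|\le\rho\|x\|+b$, where $b=\max_{\|z\|_\infty\le1}\|z\|$. So the lattice points in any centered ball of radius at least $b/(1-\rho)$ form an invariant set. The second claim is then a standard fact about finite chains. For the third, take the points reachable from a point that cannot reach $0$. □

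### A Fourier Identity

Write $\chi(s)=e^{2\pi\mathrm is}$ and

$$w(\eta)=\prod_{i=1}^n\Big(\frac{\sin\pi\eta_i}{\pi\eta_i}\Big)^2,$$

where a factor equals one if $\eta_i=0$. This is the Fourier transform of $\Lambda$. Call $\eta\in\mathbb R^n$ *regular* if none of its coordinates is a nonzero integer. Then $w(\eta)>0$ exactly for regular $\eta$.

**Lemma 2** For all $\xi,z\in\mathbb R^n$,

$$\sum_{y\in\mathbb Z^n}\Lambda(z-y)\chi(\xi\cdot y)=\sum_{\eta\in\xi+\mathbb Z^n}w(\eta)\chi(\eta\cdot z),\qquad\sum_{\eta\in\xi+\mathbb Z^n}w(\eta)=1.\tag{1}$$

*Proof* The function $z\mapsto\sum_y\Lambda(z-y)\chi(-\xi\cdot(z-y))$ is continuous and periodic. Its $m$-th Fourier coefficient is $w(\xi+m)$. These coefficients are summable, so the function equals its Fourier series. Multiplying by $\chi(\xi\cdot z)$ gives the first identity, and $z=0$ gives the second. □

Random rounding therefore acts by averaging on frequencies as well as on states. This yields a minimum principle.

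**Lemma 3** Let $A$ be stable and not absorbing. There is a real $\mathbb Z^n$-periodic trigonometric polynomial whose set $Z\subset\mathbb R^n$ of minimum points satisfies $0\notin Z$ and

$$\eta\in Z,\ \eta\text{ regular}\quad\Longrightarrow\quad A^\top\eta\in Z.\tag{2}$$

*Proof* Let $\nu$ be a stationary distribution on the set $S$ of Lemma 1, and put $\phi(\xi)=\sum_x\nu(x)\cos(2\pi\xi\cdot x)$. The mean of $\phi$ is $\nu(0)=0$, while $\phi(0)=1$. Hence $0$ is not a minimum point. Stationarity and (1) give

$$\phi(\xi)=\sum_{\eta\in\xi+\mathbb Z^n}w(\eta)\phi(A^\top\eta).$$

If $\xi$ is a minimum point, every term of positive weight must attain the minimum. □

The set $Z$ is nonempty, closed and $\mathbb Z^n$-periodic. If (2) held for all $\eta\in Z$, stability would force $0\in Z$. So the only obstruction is that a frequency orbit may hit a nonzero integer in some coordinate.

### Almost Every Matrix

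The first theorem finds a strict contraction, although there is no discount.

**Theorem 1** Let $B\subset(-L,L)^n$ be an invariant set for $A$, where $L\ge2$ is an integer. Suppose that $\operatorname{dist}((Ax)_i,\mathbb Z)\ge\gamma$ for all $i$ and all $x\in B\setminus\{0\}$, where $0<\gamma\le1/2$. Then, from any start in $B$,

$$\Pr(X_t\ne0)\le2(1-\kappa)^t,\qquad\kappa=\frac{(2/\pi)^{2n}\,\gamma}{64\,n^2L^{2n+2}}.$$

In particular, almost every stable matrix is absorbing.

*Proof* Put

$$\lambda_t=\Pr(X_t\ne0),\qquad\psi_t(\xi)=\mathbb E[1-\cos(2\pi\xi\cdot X_t)],\qquad M_t=\max\psi_t.$$

The average of $\psi_t$ over the $L^n$ points of $L^{-1}\{0,\dots,L-1\}^n$ is $\lambda_t$, and $\psi_t(0)=0$. Therefore

$$\lambda_t\le(1-L^{-n})M_t.\tag{3}$$

Since $M_0\le2$, it suffices to prove $M_{t+1}\le(1-\kappa)M_t$. We may assume $M_{t+1}>0$.

Let $\xi\in[-1/2,1/2]^n$ maximize $\psi_{t+1}$. By (3), $\psi_{t+1}(\xi)>\lambda_{t+1}$, so $\cos(2\pi\xi\cdot x)<0$ for some $x\in B$. Hence $|\xi_i|\ge1/(4nL)$ for some $i$.

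Let $N=\lceil L^n/\gamma\rceil\le2L^n/\gamma$, and put $\eta^m=\xi+me_i$ for $0\le m<N$. As $|\sin\pi s|\ge2|s|$ for $|s|\le1/2$,

$$w(\eta^m)\ge(2/\pi)^{2n}\xi_i^2/N^2.$$

For $x\in B\setminus\{0\}$, the geometric sum $\sum_{m<N}\chi(m(Ax)_i)$ has modulus at most $1/(2\gamma)$. With (3), this gives

$$\frac1N\sum_{m<N}\psi_t(A^\top\eta^m)\le\lambda_t\Big(1+\frac1{2N\gamma}\Big)\le\Big(1-\frac1{2L^n}\Big)M_t.$$

By (1),

$$M_t-M_{t+1}=\sum_{\eta\in\xi+\mathbb Z^n}w(\eta)\big[M_t-\psi_t(A^\top\eta)\big].$$

All terms are nonnegative. Keeping only the $\eta^m$, we obtain

$$M_t-M_{t+1}\ge\frac{(2/\pi)^{2n}\xi_i^2}{N}\cdot\frac{M_t}{2L^n}\ge\kappa M_t.$$

Finally, outside countably many hyperplanes in matrix space, $(Ax)_i\notin\mathbb Z$ for all $i$ and all nonzero $x\in\mathbb Z^n$. The bound then applies to each finite invariant set. □

### Every Matrix on Almost Every Grid

Theorem 1 need not apply to a given plant, whose Jacobian often contains exact zeros and ones. The next theorem keeps the matrix fixed and varies only the grid.

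**Theorem 2** For every stable $A=(a_{ij})$, the matrix $A_d$ is absorbing for all $d\in(0,\infty)^n$ outside a locally finite union of hyperplanes.

*Proof* Let $J(i)=\{j\ne i:a_{ij}\ne0\}$, and let $b_i=(a_{ij}d_j/d_i)_j$ be the $i$-th row of $A_d$. Call $d$ *generic* if, for all $i$ and $x\in\mathbb Z^n$,

$$b_i\cdot x\in\mathbb Z\quad\Longrightarrow\quad x_j=0\text{ for all }j\in J(i).$$

The other shapes lie in countably many hyperplanes, so generic shapes are dense.

Suppose that $d$ is generic and $A_d$ is not absorbing, and take $Z$ from Lemma 3. By Kronecker's theorem, the closure of $\mathbb Zb_i+\mathbb Z^n$ consists of those $v$ for which $v\cdot x\in\mathbb Z$ whenever $x\in\mathbb Z^n$ and $b_i\cdot x\in\mathbb Z$. It therefore contains every real vector supported in $J(i)$.

Let $\eta\in Z$ be regular, and put $J_\eta=\bigcup_{i:\eta_i\ne0}J(i)$. Adding integers to the nonzero coordinates of $\eta$ keeps it regular and in $Z$. By (2), periodicity and closedness,

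$$A_d^\top\eta+v\in Z\quad\text{for every }v\text{ supported in }J_\eta.\tag{4}$$

For $j\notin J_\eta$, we have $(A_d^\top\eta)_j=a_{jj}\eta_j$.

Say that coordinate $j$ is *safe* if none of $\eta_j,\ a_{jj}\eta_j,\ a_{jj}^2\eta_j,\dots$ is a nonzero integer. Zero is a safe value, and only countably many values are unsafe. Start from $\eta^0\in Z\cap[0,1)^n$, and define $\eta^{t+1}$ as follows.

- If $j\in J_{\eta^t}$, choose a safe value within $2^{-t}$ of $(A_d^\top\eta^t)_j$.
- If $j\notin J_{\eta^t}$, take $a_{jj}\eta^t_j$, unless this is a nonzero integer. In that case *reset* the coordinate to zero.

By (4) and periodicity, each $\eta^t$ is regular and lies in $Z$. A safe coordinate stays safe and is never reset, and a reset makes a coordinate safe. So there are at most $n$ resets. After the last one,

$$\|\eta^{t+1}-A_d^\top\eta^t\|_\infty\le2^{-t}.$$

Stability gives $\eta^t\to0$, so $0\in Z$. This contradiction proves absorption for generic $d$.

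Now let $d$ range over a compact box in $(0,\infty)^n$. In a contracting norm for $A$, all steps of $A_d$ satisfy $\|Dy\|\le\rho\|Dx\|+b$, with $\rho<1$ and $b$ independent of $d$. Hence there are finite sets $B_0\subset B_1$, independent of $d$, such that every infinite path meets $B_0$ and every path from $B_0$ stays in $B_1$. Absorption thus depends only on the signs of the finitely many linear forms

$$d\mapsto\sum_ja_{ij}x_jd_j-(y_i\pm1)d_i,\qquad x,y\in B_1,\ 1\le i\le n.$$

Discard the forms that vanish identically. An interior point of the box at which no remaining form vanishes has the same signs as a nearby generic shape. So $A_d$ is absorbing at that point. □

### Every Companion Matrix

For a system $y_{k+1}=\Phi(y_k,\dots,y_{k-n+1},u_k)$ with scalar output, all state coordinates are values of one signal, and equal spacings are natural. Theorem 2 gives no information about this particular shape. The closed-loop Jacobian is a *companion matrix*:

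$$Ax=(a_1x_1+\dots+a_nx_n,\ x_1,\dots,x_{n-1}).$$

**Theorem 3** Every stable real companion matrix is absorbing. Equivalently, suppose that $p(z)=1-\sum_{j=1}^na_jz^j$ has no zero in $|z|\le1$. Then any $n$ initial integers can be continued to an eventually zero integer sequence with

$$\Big|y_t-\sum_{j=1}^na_jy_{t-j}\Big|<1.$$

The proof uses the following theorem of Laurent [13]. *Let $\mathcal X\subset(\mathbb C^*)^n$ be an algebraic set and $\Gamma$ a subgroup of finite rank. Then $\mathcal X\cap\Gamma$ is covered by finitely many cosets $\gamma H\subset\mathcal X$, with $\gamma\in\Gamma$ and $H$ a connected algebraic subgroup.*

Call $\xi+W$ a *flat* if $\xi\in\mathbb R^n$ and $W$ is a real subspace spanned by rational vectors. Let $E\subset\mathbb R$ be a finite-dimensional $\mathbb Q$-vector space. The set $Z$ of Lemma 3 is defined by a Laurent polynomial equation in $\chi(\xi_1),\dots,\chi(\xi_n)$. Taking $\Gamma=\chi(E)^n$, we get finitely many flats $C_1,\dots,C_k\subset Z$ with

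$$Z\cap E^n\subset\bigcup_{l=1}^k(C_l+\mathbb Z^n).\tag{5}$$

*Proof of Theorem 3* Suppose that $A$ is not absorbing.

*Step 1: reductions.* The finite set $S$ of Lemma 1 stays invariant if $a$ is replaced by any $a'$ with

$$\lfloor a\cdot x\rfloor\le a'\cdot x\le\lceil a\cdot x\rceil\qquad(x\in S).$$

Rational points are dense in this polyhedron, and stability is an open condition. So we may assume that $a$ is rational.

The vector $a$ is nonzero, and we may delete its trailing zeros. Then $0<|a_n|=|\det A|<1$. If $p(z)=\bar p(z^q)$ with $q\ge2$, the recursion splits into $q$ independent copies of the stable recursion for $\bar p$, which is then not absorbing either. So we may also assume

$$\gcd\{j:a_j\ne0\}=1.\tag{6}$$

Take $Z$ from Lemma 3. We have $(A^\top\eta)_j=a_j\eta_1+\eta_{j+1}$, with $\eta_{n+1}=0$. Integer changes of $\eta_2,\dots,\eta_n$ therefore change $A^\top\eta$ by an integer vector. So (2) strengthens to

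$$\eta\in Z,\ \eta_1\notin\mathbb Z\setminus\{0\}\quad\Longrightarrow\quad A^\top\eta\in Z.\tag{7}$$

*Step 2: orbits of a maximal flat.* Choose a flat $\xi^0+W_0\subset Z$ of maximal dimension, possibly a point. Put $W_t=(A^\top)^tW_0$. Let $F$ be the set of $t\ge0$ for which the first coordinate is not identically zero on $W_t$. Let $G$ be the set of all other $t\ge0$.

A *run* is a sequence

$$\xi^{t+1}=A^\top(\xi^t+m_te_1),\qquad m_t\in\mathbb Z,$$

such that $s_t=\xi^t_1+m_t$ is not a nonzero integer for any $t\in G$. Any finite part of a run can be continued, for instance by choosing $s_t\in[0,1)$.

Along every run, $\xi^t+W_t\subset Z$. This follows by induction. For $t\in G$, (7) applies to the whole flat $\xi^t+m_te_1+W_t$. For $t\in F$, it applies to a dense subset of that flat, and $Z$ is closed.

Let $E$ be the $\mathbb Q$-span of $1$ and the coordinates of $\xi^0$. Points of $E^n$ are dense in each $\xi^t+W_t$, and the right side of (5) is closed. So each $\xi^t+W_t$ is covered by countably many integer translates of the $C_l$, and hence lies in one of them. Since $A$ is invertible and $\dim W_0$ is maximal, it equals that translate. There are two consequences.

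- The sequence $W_t$ takes finitely many values, so by invertibility it is periodic. Hence $F$ and $G$ are periodic. Let $q$ be their least period.
- Over all runs and all $t\in G$, the numbers $s_t$ take finitely many values modulo one.

If $G$ were empty, the choice $m_t\equiv0$ would be a run with $\xi^t\to0$, giving $0\in Z$. So $G$ is nonempty.

*Step 3: an integrality property.* Consider two runs whose integers agree before time $t$ and satisfy $m_t-m'_t=1$. Put

$$\Delta(z)=\sum_u(s_u-s'_u)z^u,\qquad\mu(z)=\sum_u(m_u-m'_u)z^u.$$

The formula for $A^\top$ gives $\xi^u_1-\xi'^u_1=\sum_ja_j(s_{u-j}-s'_{u-j})$, where terms with negative indices are zero. Therefore

$$p\Delta=\mu\in\mathbb Z[[z]],\qquad\Delta\in z^t+z^{t+1}\mathbb Q[[z]].$$

Write $\Delta=\Delta_F+\Delta_G$ according to whether the exponents lie in $F$ or in $G$. The coefficients of $\Delta_G$ are rational and take finitely many values modulo one, so their denominators are bounded.

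For a prime $\ell$, let $\|\cdot\|_\ell$ be the largest $\ell$-adic absolute value of a coefficient. On rational series with bounded denominators this norm is multiplicative, because $\mathbb F_\ell[[z]]$ is an integral domain. Let

$$\tilde p(z)=\prod_{\omega^q=1,\ \omega\ne1}p(\omega z)\in\mathbb Q[z].$$

The product $\tilde pp$ is a polynomial in $z^q$, so multiplication by it respects the splitting into $F$ and $G$. Thus $\tilde pp\Delta_G=(\tilde p\mu)_G$, and

$$\|\tilde p\|_\ell\,\|p\Delta_G\|_\ell\le\|\tilde p\mu\|_\ell\le\|\tilde p\|_\ell.$$

As $\ell$ is arbitrary,

$$p\Delta_G\in\mathbb Z[[z]],\qquad p\Delta_F=\mu-p\Delta_G\in\mathbb Z[[z]].\tag{8}$$

*Step 4: $F$ is nonempty.* Suppose that $F$ is empty, and fix a run. If all $s_t$ were zero, each step would shift the coordinates of $\xi^t$, and $\xi^n=0$ would lie in $Z$. So some $s_t$ is not an integer. We may then lower $m_t$ by one and continue to a second run.

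For this pair, $\Delta=\Delta_G$ has a coefficient equal to one. By (8), $\|p\|_\ell\le\|p\|_\ell\|\Delta\|_\ell\le1$ for all $\ell$. So $p$ has integer coefficients, contrary to $0<|a_n|<1$.

*Step 5: conclusion.* Both $F$ and $G$ are nonempty, so $q\ge2$. Let $p_0$ consist of the terms of $p$ whose exponents are divisible by $q$, and write

$$\sigma=p/p_0=1+(p-p_0)/p_0=\sum_j\sigma_jz^j.$$

Then $\sigma_j=0$ for every positive multiple $j$ of $q$.

We claim that $\sigma\in\mathbb Z[[z]]$. Otherwise, let $j$ be the first index with $\sigma_j\notin\mathbb Z$, so that $q\nmid j$. Take any $t\in F$. The integer $m_t$ is unrestricted, so there is a pair of runs as in Step 3. The series

$$H=p_0\Delta_F=z^t+\cdots$$

has all its exponents in $F$, and $\sigma H=p\Delta_F$ has integer coefficients by (8). Comparing coefficients in turn shows that $H_t,\dots,H_{t+j-1}$ are integers and that $H_{t+j}+\sigma_j$ is an integer. Hence $H_{t+j}\ne0$, and $t+j\in F$.

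Thus $F+j\subset F$. Translation by $j$ then permutes the residue classes modulo $q$ that make up $F$, so $j$ is a period of $F$. This contradicts $q\nmid j$ and proves the claim.

It follows that $1/\sigma=p_0/p$ has integer coefficients. Its radius of convergence exceeds one, so these coefficients tend to zero and $p_0/p$ is a polynomial. Since $\deg p_0\le\deg p$ and $p_0(0)=p(0)$, we get $p=p_0$. This contradicts (6). □

## Convergence of Fuzzy Policy Iteration

Assumptions 1 and 2 hold throughout this section. Constants may depend on the problem, on $h^{(0)}$ and on $d$, but not on $\delta$. We begin with the first policy evaluation.

**Theorem 4** If $A_d$ is absorbing, there is $K>\alpha$ such that, for all sufficiently small $\delta$,

$$\hat V^{h^{(0)}}(c)\le K|c|^2\quad\text{at every core }c.$$

If $A_d$ is not absorbing and $g(x)=Ax$ near the origin, then for all sufficiently small $\delta$ the evaluation diverges at some core.

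*Proof* Choose a norm with balls $\mathcal B(s)=\{\|x\|\le s\}$, and constants $\rho<1$ and $s_0>0$, such that $\|g(x)\|\le\rho\|x\|$ on $\mathcal B(s_0)\subset\Omega$. The chain moves from a core $c$ to a core $c'$ with $\|c'-g(c)\|\le b\delta$, where $b=\max_{\|z\|_\infty\le1}\|Dz\|$. Put $R=2b/(1-\rho)$, and take $R\delta<s_0$. We bound the cost in three regions.

Outside $\mathcal B(s_0)$, uniform continuity shows that $Y$ decreases by a fixed amount at every step when $\delta$ is small. So the chain enters $\mathcal B(s_0)$ after a bounded number of steps, at a bounded cost.

In $\mathcal B(s_0)\setminus\mathcal B(R\delta)$, we have $\|c'\|\le\frac{1+\rho}2\|c\|$. The cost incurred there is at most a constant times the squared norm of the entry point.

The chain never leaves $\mathcal B(R\delta)$. The cores in this ball are the points $\delta Dx$, with $x$ in a fixed finite subset of $\mathbb Z^n$. For each such $x$, fix a path to $0$ for $A_d$. Along these finitely many paths, the transition probabilities satisfy

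$$\Lambda\big((\delta D)^{-1}g(\delta Dx)-y\big)\longrightarrow\Lambda(A_dx-y)>0\qquad(\delta\to0).$$

So there are $k$ and $\lambda>0$, independent of small $\delta$, such that the origin is reached within $k$ steps with probability at least $\lambda$. The chain then stays there at zero cost. The expected time spent in $\mathcal B(R\delta)\setminus\{0\}$ is at most $k/\lambda$, and the expected cost there is $O(\delta^2)$.

Every nonzero core has $|c|\ge\delta\min_id_i$, so the three contributions together are at most $K|c|^2$.

For the converse, take $S$ from Lemma 1. For small $\delta$, the chain cannot leave $\delta DS$, and every step there costs at least $\alpha\delta^2\min_id_i^2$. □

The same argument without rounding gives $V^{h^{(0)}}(x)\le K|x|^2$, after enlarging $K$. Hence

$$\alpha|x|^2\le V^*(x)\le K|x|^2.$$

Moreover, $V^*$ is continuous. Indeed, let $V_j$ be the optimal $j$-step cost, which is continuous. An optimal $j$-step trajectory from $x$ has a state with $\alpha|x_t|^2\le K|x|^2/j$. Switching to $h^{(0)}$ there gives $0\le V^*-V_j\le K^2|x|^2/(\alpha j)$, so $V_j\to V^*$ uniformly. The minimum in Bellman's equation is therefore attained, and any minimizing policy $h^*$ is optimal.

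Put

$$\theta=1-\alpha/K,\qquad\varepsilon=\delta^2+\max_{\Omega'}|PV^*-V^*|.$$

Then $\varepsilon\to0$ as $\delta\to0$. It is $O(\delta)$ if $V^*$ is Lipschitz, and $O(\delta^2)$ if $V^*$ is $C^2$. The next proof uses standard monotonicity arguments, with rate estimates in the style of Lincoln and Rantzer [14].

**Theorem 5** Let $A_d$ be absorbing and $\delta$ sufficiently small. Then all evaluations in Algorithm 1 are finite, and $\hat V^{h^{(i)}}$ decreases to a limit $\hat V$. At every core,

$$0\le\hat V^{h^{(i)}}(c)-\hat V_j^{h^{(i)}}(c)\le K\theta^j|c|^2,\qquad0\le\hat V^{h^{(i)}}(c)-\hat V(c)\le\frac{K^2}{\alpha}\theta^i|c|^2.\tag{9}$$

If $U$ is finite, the limit is reached after finitely many improvements. Moreover, for a constant $C$,

$$\max_{\Omega'}|P\hat V-V^*|\le\bar\varepsilon:=C\varepsilon\log(1/\varepsilon).\tag{10}$$

*Proof* For functions on the cores, put $T_hV=r(\cdot,h(\cdot))+Q_hV$ and $TV=\min_hT_hV$. Write $v_i=\hat V^{h^{(i)}}$.

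If $v_i$ is finite, then $T_{h^{(i+1)}}v_i=Tv_i\le T_{h^{(i)}}v_i=v_i$. By monotonicity, $T^j_{h^{(i+1)}}0\le Tv_i$ for all $j\ge1$. Starting from Theorem 4, induction gives

$$\alpha|c|^2\le v_{i+1}\le Tv_i\le v_i\le K|c|^2.$$

Since $T$ is continuous, the limit satisfies $T\hat V=\hat V$. If $U$ is finite, there are finitely many functions $\hat V^h$, so the sequence is eventually constant.

Next, $Q_{h^{(i)}}v_i\le v_i-\alpha|c|^2\le\theta v_i$. As $v_i-\hat V^{h^{(i)}}_j=Q^j_{h^{(i)}}v_i$, the first bound in (9) follows.

Let $\hat h$ be greedy for $\hat V$. In the same way, $Q_{\hat h}\hat V\le\theta\hat V$. Also,

$$v_{i+1}-\hat V\le T_{\hat h}v_i-T_{\hat h}\hat V=Q_{\hat h}(v_i-\hat V).$$

Together with $v_0\le(K/\alpha)\hat V$, this gives the second bound in (9).

For (10), note that $Q_hV^*(c)$ differs from $V^*(f(c,h(c)))$ by at most $\varepsilon$. The Bellman equations for $\hat V$ and $V^*$ give

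$$\hat V-V^*\le Q_{h^*}(\hat V-V^*)+\varepsilon,\qquad V^*-\hat V\le Q_{\hat h}(V^*-\hat V)+\varepsilon,$$

and also $Q_{h^*}V^*\le\theta V^*+\varepsilon$. Each of $\hat V$ and $V^*$ is at most $K/\alpha$ times the other. After $k$ iterations, we obtain

$$\hat V-V^*\le k\varepsilon+\frac K\alpha\Big(\theta^kV^*+\frac\varepsilon{1-\theta}\Big),\qquad V^*-\hat V\le k\varepsilon+\frac K\alpha\theta^k\hat V.$$

Choose the least $k$ with $\theta^k\le\varepsilon$. This proves the bound at the cores, and interpolation adds at most $\varepsilon$. □

We now apply the final policy to the true system.

**Theorem 6** Under the conditions of Theorem 5, let $\hat h$ be greedy for $P\hat V$ on all of $\Omega$.

1. Let $\tilde h$ equal $h^{(0)}$ on a suitable neighborhood of the origin of diameter $O(\sqrt{\bar\varepsilon})$, and $\hat h$ elsewhere. Then $\tilde h$ is admissible, and $V^{\tilde h}\le V^*+O(\varepsilon\log^2(1/\varepsilon))$ uniformly on $\Omega$.
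2. Suppose that $U$ is finite and only one action $u_0$ has $r(0,u_0)=0$. Then $\hat h$ itself is admissible, and $V^{\hat h}\le V^*+O(\bar\varepsilon)$ uniformly on $\Omega$. For every $x\in\Omega$, there is $\delta(x)>0$ such that $V^{\hat h}(x)=V^*(x)$ whenever $\delta<\delta(x)$.

*Proof* By (10),

$$r(x,\hat h(x))+V^*(f(x,\hat h(x)))\le V^*(x)+2\bar\varepsilon.\tag{11}$$

Take the neighborhood $\mathcal B(s)$, with $s=O(\sqrt{\bar\varepsilon})$ chosen so that $\alpha|x|^2\ge4\bar\varepsilon$ outside it. For small $\delta$ we have $s\le s_0$, so $g$ contracts the norm on this ball.

Outside the ball, (11) gives

$$V^*(f(x,\hat h(x)))\le V^*(x)-\tfrac12\alpha|x|^2\le\tfrac{1+\theta}2V^*(x),\tag{12}$$

while $V^*(x)\ge4\bar\varepsilon$. So the ball is reached in $O(\log(1/\bar\varepsilon))$ steps, and the remaining cost is $O(\bar\varepsilon)$. Summing (11) up to the entry time proves the first claim.

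For the second claim, the cost of every action other than $u_0$ is bounded away from zero near the origin. By Assumption 2, Bellman's equation and (11), there is a fixed ball $\mathcal B(s_1)\subset\mathcal B(s_0)$ on which $h^{(0)}$, $h^*$ and $\hat h$ all equal $u_0$ for small $\delta$. Thus $\hat h=\tilde h$, and $V^{\hat h}=V^*$ on this ball.

By (12), the ball is reached within $k_1$ steps, with $k_1$ independent of $\delta$. So $0\le V^{\hat h}-V^*\le2k_1\bar\varepsilon$. For fixed $x$, the number $V^{\hat h}(x)$ is the cost of one of the $|U|^{k_1}$ action sequences that equal $u_0$ from time $k_1$ on. This finite set of costs does not depend on $\delta$. Since $\bar\varepsilon\to0$, equality holds for small $\delta$. □

Combining these results with Theorems 2 and 3 gives the main conclusion.

**Corollary 1** Let Assumptions 1 and 2 hold. For every shape $d$ outside a locally finite union of hyperplanes, there is $\delta_0>0$ such that the conclusions of Theorems 5 and 6 hold for all $\delta<\delta_0$. If $A$ is a companion matrix, they also hold for $d=(1,\dots,1)$ and all sufficiently small $\delta$.

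## Examples

In the first two examples there is one action, $f(x)=Ax$ and $r(x)=|x|^2$. The set $\Omega$ is an ellipse that $A$ maps into its interior.

**Example 1** (*Exceptional grids exist*) Let

$$A=\begin{pmatrix}1&2\\-1/2&-1\end{pmatrix}.$$

Since $A^2=0$, the true system reaches the origin in two steps. On a square grid, the first coordinate $x_1+2x_2$ is an integer and is never rounded. So the parity of $x_1$ is conserved, and $A$ is not absorbing. By Theorem 4, the evaluation diverges on every sufficiently fine square grid. By Corollary 1, an arbitrarily small change of shape restores convergence on fine grids.

**Example 2** (*Simplicial interpolation fails on an open set*) Cut each cell of a square grid along its diagonal in direction $(1,1)$, and interpolate linearly on the triangles. In grid coordinates, the weight of the origin at $z$ is positive only if

$$\|z\|_*:=\max\{|z_1|,|z_2|,|z_1-z_2|\}<1.$$

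Take

$$A=\frac{11}{20}\begin{pmatrix}1&-2\\2&-1\end{pmatrix},\qquad A^2=-\frac{363}{400}I.$$

The integers $x_1-2x_2$, $x_2-2x_1$ and $x_1+x_2$ sum to zero and are congruent modulo three. For $x\in\mathbb Z^2\setminus\{0\}$, one of them therefore has modulus at least two, and $\|Ax\|_*\ge11/10$.

Every matrix $A'$ near $A$ is stable, and $A'A^{-1}$ is near the identity. So $\|A'x\|_*>1$ for all nonzero integer $x$. For all these systems, simplicial evaluation diverges at every nonzero core of every fine square grid. For almost all of them, triangular fuzzy evaluation converges on sufficiently fine square grids, by Theorems 1 and 4.

**Example 3** (*The logarithm in (10) is needed*) Take one action, $\Omega=[-1,1]$, $f(x)=x/2$, $r(x)=3x^2/4$, $d=1$ and $\delta=2^{-m}$. Then $V^*(x)=x^2$ and $\varepsilon=5\delta^2/4$. The scaled error $e(k)=\delta^{-2}(\hat V-V^*)(k\delta)$ satisfies $e(0)=0$ and

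$$e(2k)=e(k),\qquad e(2k+1)=\tfrac14+\tfrac12\big(e(k)+e(k+1)\big).$$

Let $\bar e_l$ be the mean of $e$ on $\{0,\dots,2^l\}$, with half weights at the endpoints. The recursion gives $\bar e_0=1/4$ and $\bar e_{l+1}=\bar e_l+1/8$. So the error on $\Omega'=[-1/2,1/2]$ is at least $(m+1)\delta^2/8$, which has order $\varepsilon\log(1/\varepsilon)$.

## Discussion and Conclusion

For a linear closed loop, the fuzzy approximator behaves in the same way near the equilibrium at every resolution. Refinement therefore cannot repair a divergent undiscounted evaluation. What matters is whether the rounded linearization is absorbed at the origin. We proved that it is, for every stable Jacobian on almost every grid shape and for every stable companion Jacobian on the cubic grid. Under Assumptions 1 and 2, this gives convergence of fuzzy PI on fine grids, with finite or continuous actions. The error bound involves only the interpolation of $V^*$, so the intermediate policies may have discontinuous value functions.

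The results have limits. The constants in Theorems 4–6 depend on the grid shape and may be large near an exceptional one. An explicit absorption rate was obtained only under the condition of Theorem 1. For continuous actions, admissibility was proved only when the initial policy is kept on a shrinking neighborhood of the origin. Closed loops that are not differentiable at the equilibrium, or whose Jacobian has an eigenvalue on the unit circle, are not covered. These cases, and an algebraic description of all non-absorbing matrices, need further research.

## References

1. Bertsekas DP. Value and policy iteration in optimal control and adaptive dynamic programming. arXiv:1507.01026; 2015.
2. Bertsekas DP, Tsitsiklis JN. An analysis of stochastic shortest path problems. Math Oper Res. 1991;16(3):580–95.
3. Buşoniu L, Ernst D, De Schutter B, Babuška R. Approximate dynamic programming with a fuzzy parameterization. Automatica. 2010;46(5):804–14.
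4. Büttner M. Elimination of limit cycles in digital filters with very low increase in the quantization noise. IEEE Trans Circuits Syst. 1977;24(6):300–4.
5. Camilli F, Grüne L, Wirth F. A regularization of Zubov's equation for robust domains of attraction. In: Nonlinear control in the year 2000. London: Springer; 2001.
6. Conze JP, Raugi A. Fonctions harmoniques pour un opérateur de transition et applications. Bull Soc Math France. 1990;118:273–310.
7. Gordon GJ. Stable function approximation in dynamic programming. In: Proceedings of the 12th international conference on machine learning; 1995. pp. 261–8.
8. Granzotto M, Lindamulage De Silva O, Postoyan R, Nešić D, Jiang ZP. Policy iteration: for want of recursive feasibility, all is not lost. arXiv:2210.14459; 2022.
9. Gröchenig K, Haas A. Self-similar lattice tilings. J Fourier Anal Appl. 1994;1:131–70.
10. Grüne L, Junge O. A set oriented approach to optimal feedback stabilization. Syst Control Lett. 2005;54(2):169–80.
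11. Heydari A. Theoretical and numerical analysis of approximate dynamic programming with approximation errors. J Guid Control Dyn. 2016;39(2):301–11.
12. Kieburtz RB, Lawrence VB, Mina KV. Control of limit cycles in recursive digital filters by randomized quantization. IEEE Trans Circuits Syst. 1977;24(6):291–9.
13. Laurent M. Équations diophantiennes exponentielles. Invent Math. 1984;78:299–327.
14. Lincoln B, Rantzer A. Relaxing dynamic programming. IEEE Trans Autom Control. 2006;51(8):1249–60.
15. Liu D, Li H, Wang D. Error bounds of adaptive dynamic programming algorithms for solving undiscounted optimal control problems. IEEE Trans Neural Netw Learn Syst. 2015;26(6):1323–34.
16. Liu D, Wei Q. Policy iteration adaptive dynamic programming algorithm for discrete-time nonlinear systems. IEEE Trans Neural Netw Learn Syst. 2014;25(3):621–34.
17. Liu HM. Suppression of limit cycles in digital filters. MPhil thesis, University of Aston in Birmingham; 1982.
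18. Lock J, McKelvey T. Undiscounted control policy generation for continuous-valued optimal control by approximate dynamic programming. arXiv:2104.11093; 2021.
19. Steiner W, Thuswaldner JM. Rational self-affine tiles. Trans Am Math Soc. 2015;367:7863–94. arXiv:1203.0758.
20. Zhu Y, Zhao D, He H, Ji J. Convergence proof of approximate policy iteration for undiscounted optimal control of discrete-time systems. Cogn Comput. 2015;7:763–71.
21. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845; 2026.
22. The limit of grid-based dynamic programming near an unstable equilibrium. arXiv:2612.23350; 2026.
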